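# Type-Preserving Execution of Polynomial Hybrid Synchronous Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid synchronous languages are meant to let one program be both verified and executed. Their refinement types, however, are proved sound for exact solutions of differential equations, and execution uses numerical ones. We close this gap for programs with polynomial differential equations, polynomial guards and semialgebraic resets. From such a program and the polynomials in its annotations, we compute a discrete stream program with a semialgebraic step function. Its runs follow the zero-crossing semantics exactly, except that derivatives carry a small relative error, of any prescribed order in the step size. They satisfy every inductive invariant built from the given polynomials, exactly and at every instant. No robustness, transversality, compactness or non-Zeno assumption is needed. The core result is that every polynomial differential equation has an algebraic integrator that reproduces the derivatives of any finite set of polynomials with small relative error. The compiled code computes with real algebraic numbers, and we give no bound on its size. For bounded invariants it can be rounded to a finite-state program that is safe for all time. We also show that no solver with semialgebraic output can preserve all types without reading them.

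## 1 Introduction

A model of a cyber-physical system is put to two uses: it is verified, and it is run. Hybrid synchronous languages such as Zélus [1] let a single program serve both purposes. The program combines stream equations with ordinary differential equations (ODEs), and the two interact when a guard crosses zero.

Dane, Chen, Pouzet and Jeannin [2] recently gave such programs a formal notion of zero-crossing, an operational semantics and a refinement type system, extending the discrete language MARVeLus [3]. Their type safety theorem concerns an abstract solver that returns exact solutions. It says nothing about a program run with a numerical solver. An arbitrarily small numerical error can create a zero-crossing that was proved impossible, or disarm a guard on which the proof relied.

The usual remedy is to require a safety margin. Many invariants have none, for instance when they state that energy is conserved or that a guard is touched but never crossed. Moving each computed state back into the invariant does not settle the matter either. It constrains only the mesh points, whereas zero-crossings depend on the whole curve.

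This paper shows that no margin is needed if the solver is generated from the annotations. Differential reasoning uses the signs of the derivatives of finitely many polynomials, and a small *relative* error never changes a sign. We therefore ask for a solver that gets all these derivatives right up to a small relative error. Wherever one of them vanishes, its error must then vanish too. There may be more polynomials than variables, and their level sets may be singular or tangent to each other. We prove that such a solver nevertheless always exists. Our contributions are:

1. A definition of *faithful* trajectories, which have zero-crossings at exactly the same states as exact solutions (Section 3).
2. For every polynomial ODE, finite set of polynomials and order of accuracy, a computable semialgebraic solver whose output is faithful (Theorem 1).
3. A compilation of polynomial hybrid programs into discrete ones that preserves all inductive invariants built from a given finite set of polynomials, including those behind the typing rule of [2] (Theorem 2). For bounded invariants there is a finite-state version whose time diverges (Corollary 1).
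4. Proofs that such a solver must depend on the annotations, and that in general it can be neither rational in time nor smooth in the state (Proposition 1).

## 2 Preliminaries

Throughout, $|\cdot|$ is the maximum norm.

### 2.1 Semialgebraic Sets

A set or map is *semialgebraic* if it is defined by a first-order formula over $(\mathbb R,+,\times,<)$ with real parameters. We call it *definable* if no parameters are needed. To compute a definable object means to compute such a formula. For a finite set $A$ of polynomials, an *$A$-set* is a Boolean combination of sign conditions on members of $A$. A *Nash* map is one that is analytic and semialgebraic.

We use three standard facts [4,5]. Parameter-free sentences are decidable. A nonempty definable set contains a point with real algebraic coordinates. A semialgebraic family of nonempty sets has a semialgebraic choice function.

### 2.2 Lie Derivatives

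Fix $f\in\mathbb Q[x_1,\dots,x_d]^d$. Let $\Phi(x,t)$ be the local flow of $\dot x=f(x)$, and let $Lq=\nabla q\cdot f$. For a finite set $A\subset\mathbb Q[x]$, let $N\ge1$ be least such that
$$L^Nq\in\langle q,Lq,\dots,L^{N-1}q\rangle\qquad\text{for all }q\in A .$$
Such an $N$ exists because ascending chains of ideals stabilize and, by applying $L$, the membership for $N$ implies the one for $N+1$. It is computable. The *saturation* of $A$ is
$$A^*=\{L^kq\mid q\in A,\ k<N\}\cup\{x_1,\dots,x_d\}.$$

Consider the first nonzero term $L^kq(x)$ of the sequence $q(x),Lq(x),\dots$, if there is one. For $q\in A$ it has $k<N$. Let $\mathrm{Neg}(q)$ be the set of states where this term is negative. Let $Z(q)$ be the set where it is positive and $k$ is odd. Both are $A^*$-sets.

### 2.3 Zero-Crossings

We use the definition of [2]. A time $b$ is a *zero-crossing* of a continuous function $g$ if, for some $a\le b$:

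- $g$ vanishes on $[a,b]$;
- $g$ takes negative values arbitrarily close to the left of $a$;
- $g$ takes positive values arbitrarily close to the right of $b$.

### 2.4 Algebraic Approximation

The one deep result we use is the algebraic form of Płoski's theorem [6], which follows from Néron–Popescu desingularization. The statement below is the non-nested case of a theorem of Bilski, Parusiński and Rond [7]; see also [8, Theorem 2.1].

**Artin–Płoski–Popescu theorem.** *Let $F(\xi,\eta)=0$ be a finite system of real polynomial equations, and let $\eta(\xi)$ be a real analytic solution near $\xi_*$. Then there are new variables $z=(z_1,\dots,z_\nu)$, a Nash map $\tilde\eta(\xi,z)$ near $(\xi_*,0)$, and an analytic map $\zeta(\xi)$ near $\xi_*$ with $\zeta(\xi_*)=0$, such that*
$$F(\xi,\tilde\eta(\xi,z))=0\ \text{ identically in }(\xi,z),\qquad \eta(\xi)=\tilde\eta(\xi,\zeta(\xi)).$$

## 3 Formal Definition of Faithful Trajectories

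A *trajectory* is a continuous curve $\gamma$ in $\mathbb R^d$, defined on an interval, that consists of finitely many $C^1$ pieces on each compact subinterval.

### 3.1 Desirable Properties

To stand in for an exact solution, a trajectory should:

1. solve the ODE up to a small error;
2. have a zero-crossing at a state exactly when the exact solution through that state has one;
3. enter and leave the sets named in the types only where exact solutions do.

A bound on $|\gamma'-f(\gamma)|$ gives only the first property. The following condition, imposed on a saturation, gives all three.

**Definition 1.** Let $Q$ be a finite set of polynomials and $0\le\varepsilon<1$. A trajectory $\gamma$ is *$(Q,\varepsilon)$-faithful* if, on each of its pieces,
$$\big|(q\circ\gamma)'(t)-Lq(\gamma(t))\big|\le\varepsilon\,\big|Lq(\gamma(t))\big|\qquad\text{for all }q\in Q. \tag{1}$$

If $Q$ contains the coordinates, then $\gamma_i'=\mu_i(t)f_i(\gamma)$ with $|\mu_i-1|\le\varepsilon$, and $\varepsilon=0$ gives the exact solutions. Every first integral in $Q$ is conserved exactly. Every Lyapunov function in $Q$ decreases at no less than $1-\varepsilon$ times its true rate.

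### 3.2 Agreement with Exact Solutions

**Lemma 1 (Local agreement).** *Let $\gamma$ be $(A^*,\varepsilon)$-faithful on an interval $J$, and let $q\in A$.*

1. *For each $t\in J$ and each $A$-set $X$, if $|s|$ is small enough and $t+s\in J$, then $\gamma(t+s)\in X$ if and only if $\Phi(\gamma(t),s)\in X$.*
2. *An interior time $t$ is a zero-crossing of $q\circ\gamma$ if and only if $\gamma(t)\in Z(q)$.*
3. *A compact subinterval of $J$ contains only finitely many $t$ with $\gamma(t)\in Z(q)$.*

The proof is in Appendix A.

## 4 Programs and Specifications

A *polynomial program* $P$ consists of a vector field $f\in\mathbb Q[x]^d$, an initial state $x_0\in\mathbb Q^d$, guards $u_1,\dots,u_m\in\mathbb Q[x]$, and definable resets $r_1,\dots,r_m:\mathbb R^d\to\mathbb R^d$. It is the state-machine form of the hybrid construct of [2]:
$$\mathsf{let\ rec\ der}\ x=f(x)\ \mathsf{init}\ x_0\ \mathsf{reset}\ \big(\mathsf{up}(u_j(x))\to r_j(\mathsf{last}\ x)\big)_{j\le m}.$$
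The memory cells of `fby` expressions inside resets are coordinates with derivative zero.

The *ideal segment* from $x$ is the solution $\Phi(x,\cdot)$ up to the first time $T>0$ at which some guard has a zero-crossing. The crossing guard of least index then *fires*. If no guard crosses, the segment is the maximal solution, defined on some $[0,T)$. By Lemma 1, a first zero-crossing exists whenever any does.

### 4.1 Specifications

To be independent of particular proof rules, we work with the invariants that they establish.

**Definition 2.** A *typing* of $P$ is a pair of definable sets $(I,S)$ with $x_0\in I\subseteq S$ such that, for the ideal segment from each $x\in I$:

- $\Phi(x,t)\in I$ for $0\le t<T$;
- if guard $j$ fires at $T$, then $\Phi(x,T)\in S$ and $r_j(\Phi(x,T))\in I$.

It is an *$A$-typing* if $I$ and $S$ are $A$-sets.

Thus $I$ is an inductive invariant that proves the refinement $\{v\mid\Box S(v)\}$. It need not be closed, bounded or of full dimension.

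## 5 Motivating Examples

### 5.1 Exponential Growth

```
let rec der (s, y) = (1. init 0., y /. 2. init 1.) reset
  | up(-. s) -> (0., 1.)
in (s, y)
```

Let $E_n(s)=\sum_{k\le n}(-s)^k/k!$ and $q_n=(-1)^n\big(y^2E_n(s)-1\big)$. For each $n$, the property to verify is $q_n\ge0$. Two consecutive properties confine the state to a horn whose width is of order $s^{n+1}$, with the initial state at its tip.

### 5.2 An Oscillator Beside a Wall

```
let rec der (x, v, hit) =
    (v init 0., -2. *. x *. x *. x init 1., 0. init 0.) reset
  | up(x -. 1.) -> (last x, last v, 1.)
in (x, v, hit)
```

The property is $hit=0$. The energy $v^2+x^4$ equals $1$, so the oscillator touches the wall once per period without crossing it. Any excess energy triggers the reset.

### 5.3 Bouncing Ball

```
let rec der (y, v) = (v init 10., -9.81 init 0.) reset
  | up(-. y) -> (last y, -0.8 *. last v)
in (y, v)
```

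The property $0\le y\le10$ is verified in [2]. The bounces accumulate in finite time at the state $(0,0)$. From that state the guard never becomes negative, so a solver that lands there lets the ball fall through the floor.

## 6 Executable Stream Semantics

We keep the treatment of events in [2] and relax only the solver. Let $A$ be a finite set of polynomials that contains the guards.

**Definition 3.** An *$(A^*,\varepsilon)$-run* is a finite or infinite sequence of $(A^*,\varepsilon)$-faithful trajectories $\gamma_0,\gamma_1,\dots$ with the following properties.

- Each non-final $\gamma_k$ is defined on $[0,T_k]$, where $T_k>0$ is the first zero-crossing of any $u_j\circ\gamma_k$. For the least $j$ that crosses at $T_k$, we have $\gamma_{k+1}(0)=r_j(\gamma_k(T_k))$.
- A final trajectory is defined on some $[0,T)$ and has no zero-crossing.

As in [2], a crossing at $T_k$ is read on a short continuation of $\gamma_k$. By Lemma 1, all faithful continuations give the same answer.

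Our main theorem says that faithful trajectories can be produced by one algebraic formula.

**Theorem 1 (Faithful solver).** *Let $f\in\mathbb Q[x]^d$ have degree at most $D$, where $D\ge1$. Let $Q\subset\mathbb Q[x]$ be finite and let $p\ge1$ be an integer. One can compute a rational $\kappa>0$ and a definable map $Y(x,t)$, defined for*
$$x\in\mathbb R^d,\qquad 0\le t\le H(x):=\kappa\,(1+|x|)^{1-D},$$
*with the following properties. For every $x$, the curve $\gamma=Y(x,\cdot)$ is $C^1$ and starts at $x$. For all $q\in Q$,*
$$\big|(q\circ\gamma)'(t)-Lq(\gamma(t))\big|\le\Big(\frac t{H(x)}\Big)^{p}\,\big|Lq(\gamma(t))\big|. \tag{2}$$
*For those $q\in Q$ such that $L^2q$ is the zero polynomial,*
$$q(\gamma(t))=q(x)+t\,Lq(x). \tag{3}$$

Equation (3) means that clocks in $Q$ are integrated exactly.

The difficulty is that $Lq$ can be small for two reasons. It may be small along the whole step, because $x$ is close to a solution on which $q$ is constant. It may also have zeros during the step, and these can merge as $x$ varies. We encode the first phenomenon by polynomial identities and use Section 2.4 to obtain an algebraic family of curves that all satisfy them. We handle the second by interpolating the free parameters of this family at the complex zeros of $Lq$ along the exact solution. The number of these zeros is uniformly bounded, so the resulting curves have bounded complexity. The complete proof is in Appendix B.

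We can now compile $P$. Take $Y$ from Theorem 1 with $Q=A^*$, fix a rational step factor $\theta\in(0,1)$, and put $Z=\bigcup_jZ(u_j)$. Define
$$\tau(x)=\min\big(\{t\in(0,\theta H(x)]\mid Y(x,t)\in Z\}\cup\{\theta H(x)\}\big),$$
$$\mathsf{step}(x)=\begin{cases}r_j(Y(x,\tau(x)))&\text{if $j$ is least with }Y(x,\tau(x))\in Z(u_j),\\ Y(x,\tau(x))&\text{if }Y(x,\tau(x))\notin Z.\end{cases}$$
The curve $Y(x,\cdot)$ is $(A^*,\theta^p)$-faithful on $[0,\theta H(x)]$. By Lemma 1(3), the minimum exists and is positive. The *compiled program* is the discrete stream
$$\mathsf{let\ rec}\ x=x_0\ \mathsf{fby}\ \mathsf{step}(x).$$
Its *trace* is the concatenation of the curves $Y(x,\cdot)|_{[0,\tau(x)]}$ over the successive values of $x$. The compiler reads only $P$, $A$, $p$ and $\theta$. It needs neither a typing derivation nor the knowledge that one exists.

## 7 Types of Compiled Programs

We first check that Definition 2 covers the rule (T-DER-FIN) of [2]. Put
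$$\mathrm{Act}(v)=\{j\mid u_j(v)<0\ \lor\ (u_j(v)=0\land Lu_j(v)<0)\},$$
$$\mathrm{Dom}(v)=\{x\mid u_j(x)\le0\text{ for all }j\in\mathrm{Act}(v)\}.$$
The displayed definition of *Active* in [2] has an implication in the second disjunct. We follow the accompanying text, which describes a conjunction. We also read the differential premise as holding along the whole segment, as the soundness argument requires.

With this reading, the rule asks for definable sets $\phi,\phi_0,\dots,\phi_m$. Call $(i,v)$ a *start* if $i=0$ and $v=x_0$, or if $i\ge1$ and $v\in r_i(\phi\cap\{u_i=0\})$. For every start the rule requires:

- (a) $v\in\phi_i$;
- (b) exact solutions from $\phi_i$ stay in $\phi_i$ as long as they stay in $\mathrm{Dom}(v)$;
- (c) $\phi_i\cap\mathrm{Dom}(v)\subseteq\phi$.

Condition (b) is what the differential invariant rule proves.

**Lemma 2 (Derivations yield typings).** *Suppose (a)–(c) hold. Let $A$ contain $\{u_1,\dots,u_m\}^*$ and the polynomials in quantifier-free descriptions of $\phi,\phi_0,\dots,\phi_m$. Then $P$ has an $A$-typing $(I,\phi)$.*

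### 7.1 Type Safety

**Lemma 3 (Preservation along faithful trajectories).** *Let $A$ contain the guards and let $(I,S)$ be an $A$-typing. Let $\gamma$ be $(A^*,\varepsilon)$-faithful on $[0,T]$, where $T>0$. Suppose that $\gamma(0)\in I$ and that $\gamma(t)\notin Z$ for $0<t<T$. Then:*

1. *$\gamma(t)\in I$ for $t<T$;*
2. *if $\gamma(T)\notin Z$, then $\gamma(T)\in I$;*
3. *otherwise $\gamma(T)\in S$, and $r_j(\gamma(T))\in I$ for the least $j$ with $\gamma(T)\in Z(u_j)$.*

Both lemmas are proved in Appendix C.

**Theorem 2 (Type safety of compiled programs).** *Let $P$ be a polynomial program, $A\subset\mathbb Q[x]$ a finite set containing its guards, $p\ge1$ an integer and $\theta\in(0,1)$ a rational.*

1. *The map $\mathsf{step}$ is definable and can be computed from these data. The compiled stream is a computable sequence of real algebraic points.*
2. *Its trace is an $(A^*,\theta^p)$-run of $P$. The trace has infinite duration unless it contains infinitely many resets or is unbounded.*
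3. *For every $A$-typing $(I,S)$ of $P$, we have $\mathsf{step}(I)\subseteq I$, and the trace lies in $S$ at every instant.*

*Proof.* The definition of $\mathsf{step}$ is first-order in $Y$, the sets $Z(u_j)$ and the resets. A definable map sends algebraic points to algebraic points, effectively. This proves (1).

Between resets, consecutive curves join continuously into an $(A^*,\theta^p)$-faithful trajectory. By the definition of $\tau$, a reset occurs at the first positive time at which this trajectory meets $Z$. By Lemma 1(2), that time is its first zero-crossing, and the correct guard fires. If the duration and the number of resets are both finite, then $H$ tends to zero along the stream, so the stream is unbounded. This proves (2).

For (3), apply Lemma 3 to $Y(x,\cdot)$ on $[0,\tau(x)]$ for each $x\in I$, and use induction from $x_0\in I$. ∎

On a bounded region the step size is proportional to $\theta$. Grönwall's inequality therefore gives the usual order-$p$ error bound $O(\theta^p)$ on bounded time intervals without resets.

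The descriptions of the algebraic states may grow along a run. A bounded invariant lets us round them.

**Corollary 1 (Finite-state execution).** *In Theorem 2, let $(I,S)$ be an $A$-typing with $I$ bounded, and let $\delta>0$ be rational. One can compute a finite set $G\subseteq I$ containing $x_0$ and a map $\mathsf{next}:G\to G$ such that $\mathsf{next}(x)$ is within $\delta$ of $\mathsf{step}(x)$ and gives the same signs to all members of $A^*$. The trace obtained with $\mathsf{next}$ in place of $\mathsf{step}$ lies in $S$ and has infinite duration.*

*Proof.* The set $I$ is a union of sign cells of $A^*$. For each such cell and each cube of the $\delta$-grid that meets it, choose an algebraic point in their intersection. Let $G$ consist of these finitely many points and $x_0$. For $x\in G$ we have $\mathsf{step}(x)\in I$. Let $\mathsf{next}(x)$ be the point chosen for the cell and a cube that contain $\mathsf{step}(x)$. Safety follows from Lemma 3. Every step lasts at least $\min_G\tau>0$. ∎

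### 7.2 Limits on the Solver

The solver of Theorem 1 depends on the annotations, takes roots of polynomials, and may distinguish cases on the state. None of these features can be removed in general.

**Proposition 1.**

1. *Each property $q_n\ge0$ of Section 5.1 is derivable by (T-DER-FIN). No nonconstant continuous semialgebraic curve from the initial state satisfies all of them.*
2. *No nonconstant trajectory given piecewise by rational functions of time preserves the invariant $v^2+x^4=1$ of Section 5.2.*
3. *There are an affine ODE in $\mathbb R^4$, a set $Q$ of polynomials of degree at most two, and a state $x_*$, such that no map $Y$ as in Theorem 1 is $C^1$ in $(x,t)$ near $(x_*,0)$.*

The proof is in Appendix D. By (1), a solver with semialgebraic output that sees the program but not its annotations violates a derivable type as soon as it moves, whatever its order and tolerance. This includes every such solver with polynomial dense output.

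## 8 Executing the Examples

### 8.1 Exponential Growth

Put any finite number of the $q_n$ in $A$, together with the saturation of the guard. By Lemma 2 and Theorem 2, the trace satisfies the corresponding properties forever. This holds even when the order $p$ is much smaller than $n$.

### 8.2 An Oscillator Beside a Wall

Take $I=S=\{v^2+x^4=1,\ hit=0\}$. Exact solutions preserve this set. The guard is never positive on it, so no guard fires and $(I,S)$ is a typing. The compiled trace travels around the energy curve forever, at a speed within a factor $1\pm\theta^p$ of the true one. It touches the wall on every revolution and never triggers the reset.

### 8.3 Bouncing Ball

With $g=9.81$, take
$$I=\{y\ge0,\ \ 2gy+v^2\le20g,\ \ (y>0\lor v>0)\},\qquad S=\{0\le y\le10\}.$$
From $I$, the ball flies with constant energy until it reaches $y=0$ with $v<0$. The reset lowers the energy and makes $v$ positive, so $(I,S)$ is a typing. The set $I$ is bounded but not closed. Corollary 1 gives a finite-state program in which the ball stays between $0$ and $10$ for all time, including after the Zeno time of the ideal run.

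## 9 Related Work

*Hybrid Semantics and Simulation:* Benveniste et al. [9] interpret hybrid programs with an infinitesimal step. Sanfelice and Teel [10] show that simulations of well-posed hybrid systems stay close to solutions. Burden et al. [11] prove convergence for orbitally stable executions. These results give closeness, which does not imply that an invariant holds. Theorem 2 gives the invariant itself, at a fixed step size and on an unbounded horizon.

*From Verified Models to Code:* Yan et al. [12] generate code from robustly safe Hybrid CSP models over bounded time. Platzer [13] relates continuous and discrete reasoning through Euler approximations with vanishing step. Recent completeness results [14,15] concern robust properties. Bournez [16] obtains safety certificates common to a flow and all its Euler schemes, for a family of robustly safe systems built from Turing machines. VeriPhy [17] uses runtime monitors to connect a verified controller to a physical plant, which is a different problem. To our knowledge, Theorem 2 is the first discretization that preserves an arbitrary given semialgebraic inductive invariant together with the exact event semantics.

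*Structure-Preserving Integration:* Projection and discrete gradient methods preserve first integrals and Lyapunov functions [18,19]. Andrews and Farrell [20] give schemes of arbitrary order that conserve any finite collection of first integrals. These methods are practical, but their guarantees concern mesh points and quantities that are conserved or monotone. Theorem 1 holds at every instant. It covers any number of polynomials, whose derivatives may change sign, and needs no condition on their gradients. Measuring the defect of a continuous output is classical [21], and Definition 1 is a relative form of it.

*Algebraic Techniques:* Reading local behavior from finitely many Lie derivatives underlies the complete invariance rules of Liu, Zhan and Zhao [22] and of Platzer and Tan [23]. Lemmas 1 and 3 extend that argument to inexact trajectories. The linear equation in Step 1 of Appendix B is used by Novikov and Yakovenko [24] to count zeros. Nash approximation of a single analytic solution of polynomial equations on a compact manifold is due to Coste, Ruiz and Shiota [25]. Replacing the Płoski parameters by Taylor polynomials appears in [8]. We replace them by interpolants whose nodes depend on the initial state, which yields the relative bound (2) with one formula for all states.

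## 10 Discussion

For polynomial hybrid synchronous programs, a safety proof by a semialgebraic inductive invariant can always be carried over to an executable program, provided the solver is generated from the annotations.

The result has three limits. First, the compiler finds the solver by enumeration, and we bound neither its size nor $1/\kappa$. Exact real algebraic arithmetic is used, either at run time or to build the table of Corollary 1. Second, the accuracy guarantee is a backward one. The trace is a run with slightly perturbed derivatives, and we do not claim that it has the same events as the ideal run. In Corollary 1, rounding displacements can also add up quickly where events are frequent. Third, the theorems concern execution of the whole program, including its model of the environment, and not interaction with a physical plant.

The most useful next step would be an explicit construction of faithful solvers for common classes of annotations. Since (2) is decidable for any definable candidate, solvers found by heuristics can be certified, and Theorem 2 then applies to them unchanged.

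## Appendix A: Proof of Lemma 1

Fix $t\in J$ and put $g_j(s)=L^jq(\gamma(t+s))$ for $0\le j\le N$. By (1), on each piece,
$$g_j'=\mu_j\,g_{j+1}\qquad(j<N)$$
for some functions $\mu_j$ with values in $[1-\varepsilon,1+\varepsilon]$.

Suppose first that $g_0(0)=\dots=g_{N-1}(0)=0$. By the choice of $N$, on each compact interval we have $|g_N|\le C\max_{j<N}|g_j|$ for some $C$. Grönwall's inequality shows that $g_0,\dots,g_{N-1}$ vanish identically. Then $q\circ\gamma$ has no zero-crossing and $\gamma$ never meets $Z(q)$.

Otherwise let $k<N$ be least with $g_k(0)\ne0$. For $j<k$ we have $g_j(s)=\int_0^s\mu_jg_{j+1}$ with $\mu_j>0$. Descending induction on $j$ gives, for all small $s\neq0$,
$$\operatorname{sign}g_j(s)=\operatorname{sign}\big(g_k(0)\,s^{k-j}\big).$$
So $q\circ\gamma$ has no zero in a punctured neighborhood of $t$. An interior $t$ is a zero-crossing exactly when $k$ is odd and $g_k(0)>0$. This proves (2), and (3) follows by compactness.

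In both cases, the signs of $q\circ\gamma$ just before and just after $t$ depend only on the state $\gamma(t)$. The exact solution through $\gamma(t)$ is also faithful, so it has the same signs. Applying this to each $q\in A$ proves (1). ∎

## Appendix B: Proof of Theorem 1

### B.1 A Local Solver

**Lemma 4.** *Let $f,Q,p$ be as in Theorem 1, and let $x_*\in\mathbb R^d$. There are an open box $U\ni x_*$, constants $h,C>0$, and a semialgebraic map $Y:U\times[0,h]\to\mathbb R^d$ such that each $\gamma=Y(x,\cdot)$ is $C^1$, starts at $x$, satisfies (3), and satisfies*
$$\big|(q\circ\gamma)'(t)-Lq(\gamma(t))\big|\le C\,t^p\,\big|Lq(\gamma(t))\big|\qquad(q\in Q,\ 0\le t\le h). \tag{4}$$

*Proof.* We may assume that $Q$ is nonempty. We shrink $U$ and $h$ finitely many times. All constants are independent of $x\in U$ and of $t$.

*Step 1: A linear representation.* As in Section 2.2, choose $N\ge1$ with $L^{N+1}q\in\langle Lq,\dots,L^Nq\rangle$ for all $q\in Q$. The column vector $w_q=(Lq,\dots,L^Nq)^\top$ satisfies $Lw_q=M_qw_q$, where $M_q$ is a companion matrix with polynomial entries. Let $\Gamma_q$ solve
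$$\partial_t\Gamma_q=M_q(\Phi(x,t))\,\Gamma_q,\qquad\Gamma_q(x,0)=\mathrm{Id}.$$
It is analytic near $(x_*,0)$, and $w_q(\Phi(x,t))=\Gamma_q(x,t)\,w_q(x)$. Let $b_q$ be its first row and let $a_q=\int_0^tb_q$. Then
$$Lq(\Phi(x,t))=b_q(x,t)\,w_q(x),\qquad q(\Phi(x,t))=q(x)+a_q(x,t)\,w_q(x). \tag{5}$$
Since $M_q$ is a companion matrix, the rows of $\Gamma_q$ are $b_q,\partial_tb_q,\dots,\partial_t^{N-1}b_q$. Hence for every nonzero $\lambda\in\mathbb R^N$, the function $t\mapsto b_q(x,t)\lambda$ vanishes to order less than $N$ at $t=0$.

*Step 2: An algebraic family.* Consider the following polynomial equations in the variables $(x,t)$, with unknowns $\Psi\in\mathbb R^d$ and row vectors $\alpha_q,\beta_q\in\mathbb R^N$:
$$\begin{aligned}Lq(\Psi)&=\beta_q\,w_q(x)&&(q\in Q),\\ q(\Psi)&=q(x)+\alpha_q\,w_q(x)&&(q\in Q),\\ q(\Psi)&=q(x)+t\,Lq(x)&&(q\in Q,\ L^2q=0).\end{aligned} \tag{6}$$
The tuple $(\Phi,a_q,b_q)$ is an analytic solution near $(x_*,0)$. The theorem of Section 2.4 gives Nash maps $\Psi,\alpha_q,\beta_q$ of $(x,t,z)$ that satisfy (6) *for every* small $z$. It also gives an analytic map $\zeta(x,t)$ with $\zeta(x_*,0)=0$, such that substituting $z=\zeta(x,t)$ recovers $\Phi,a_q,b_q$.

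Choose $U$ and $\rho>0$ so that these maps are Nash on a neighborhood of the compact box
$$K=\overline U\times[-\rho,\rho]\times[-\rho,\rho]^\nu.$$
Shrink $U$ and choose $0<r\le\rho/3$ so that, for $x\in U$, the map $\zeta(x,\cdot)$ is holomorphic near the complex disc $|t|\le3r$ and bounded there by $\rho/2$. By Cauchy's estimate, $\partial_t\zeta$ is uniformly bounded for $|t|\le r$.

*Step 3: A lower bound for $Lq$.* Fix $q$ and a unit vector $\lambda_*$. By Step 1, the Weierstrass preparation theorem applies to $b_q(x,t)\lambda$ at $(x,\lambda,t)=(x_*,\lambda_*,0)$. Near that point, this function is a nonvanishing factor times a real monic polynomial in $t$ of degree less than $N$. The roots of this polynomial tend to $0$ as $(x,\lambda)\to(x_*,\lambda_*)$. On a small enough product neighborhood, the factor is bounded away from zero and all roots lie in $|t|\le r$.

Cover the unit sphere by finitely many of the resulting neighborhoods of points $\lambda_*$, and do so for each $q$. After shrinking $U$, we obtain $c>0$ and $h\in(0,r]$ with the following property. For each $x\in U$ and $q\in Q$ there is a real monic polynomial $W_q$, of degree less than $N$ and with all complex roots in $|t|\le r$, such that
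$$|Lq(\Phi(x,t))|\ge c\,|w_q(x)|\,|W_q(t)|\qquad(0\le t\le h). \tag{7}$$
Indeed, if $w_q(x)\ne0$, apply the above to $\lambda=w_q(x)/|w_q(x)|$ and use (5). If $w_q(x)=0$, take $W_q=1$.

*Step 4: Interpolation.* Fix $x\in U$ and put
$$\Omega(t)=t^{p+1}\prod_{q\in Q}W_q(t)^2 .$$
Its degree is at most $n=p+1+2N|Q|$. Let $\chi$ be the vector of polynomials of degree less than $\deg\Omega$ that interpolates $\zeta(x,\cdot)$ at the complex roots of $\Omega$, with multiplicities. By uniqueness and conjugation, $\chi$ has real coefficients. Hermite's formula for the error $e(t)=\zeta(x,t)-\chi(t)$ reads
$$e(t)=\frac{\Omega(t)}{2\pi i}\oint_{|\sigma|=3r}\frac{\zeta(x,\sigma)}{\Omega(\sigma)(\sigma-t)}\,d\sigma\qquad(|t|\le r).$$

On the contour, $|\Omega(\sigma)|\ge(2r)^{\deg\Omega}$ and $|\sigma-t|\ge2r$. So the integral and its derivative in $t$ are uniformly bounded. For each $q$, both $\Omega$ and $\Omega'$ equal $t^pW_q$ times a polynomial of bounded degree with bounded coefficients. Therefore
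$$|e(t)|+|e'(t)|\le C_1\,t^p\,|W_q(t)|\qquad(q\in Q,\ 0\le t\le h). \tag{8}$$

The $W_q$ are uniformly bounded on $[0,r]$. We can therefore shrink $h$, independently of $x$, so that $|e|\le\rho/2$ on $[0,h]$. Then $(x,t,\chi(t))\in K$, and we may define
$$\gamma(t)=\Psi(x,t,\chi(t)).$$
This curve is analytic. It starts at $x$ because $e(0)=0$, and it satisfies (3) by (6).

*Step 5: The relative error.* Let $R$ be $\alpha_q$ or $\beta_q$, and put
$$\Delta_R(t)=R(x,t,\chi(t))-R(x,t,\zeta(x,t)).$$
Omitting the arguments $(x,t)$, we have
$$\Delta_R'=\big[R_t(\chi)-R_t(\zeta)\big]+\big[R_z(\chi)-R_z(\zeta)\big]\partial_t\zeta-R_z(\chi)\,e'.$$
The map $R$ has bounded first and second derivatives on the convex set $K$. Hence $|\Delta_R|+|\Delta_R'|\le C_2(|e|+|e'|)$. By (5) and (6),
$$Lq(\gamma)-Lq(\Phi)=\Delta_{\beta_q}\,w_q(x),\qquad(q\circ\gamma)'-Lq(\Phi)=\Delta_{\alpha_q}'\,w_q(x).$$
By (8) and then (7), both differences are bounded in absolute value by
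$$C_3\,t^p\,|W_q(t)|\,|w_q(x)|\le C_4\,t^p\,|Lq(\Phi)| .$$
Shrink $h$ so that $C_4h^p\le1/2$. Then $|Lq(\Phi)|\le2|Lq(\gamma)|$, and (4) follows with $C=4C_4$.

*Step 6: A semialgebraic choice.* The interpolant of Step 4 need not depend semialgebraically on $x$, but its degree is less than $n$ for every $x$. Consider the pairs $(x,\chi)$ such that:

- $x\in U$, and $\chi$ is a vector of real polynomials of degree less than $n$ with $|\chi|\le\rho$ on $[0,h]$;
- the curve $\Psi(x,t,\chi(t))$ starts at $x$ and satisfies (3) and (4).

These conditions mention neither $\Phi$ nor $\zeta$. They define a semialgebraic subset of a finite-dimensional space, and by Steps 4 and 5 this subset projects onto $U$. Take a semialgebraic choice $x\mapsto\chi_x$ and set $Y(x,t)=\Psi(x,t,\chi_x(t))$. ∎

### B.2 All Initial States

We reduce $\mathbb R^d$ to a compact set by homogenizing. Let $\ell$ bound the degrees in $Q$. In the variables $(\xi,\omega)\in\mathbb R^{d+1}$, define the polynomial data
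$$\hat f=\big(\omega^Df(\xi/\omega),\,0\big),\qquad\hat q=\omega^\ell q(\xi/\omega),\qquad\hat Q=\{\hat q\mid q\in Q\}\cup\{\omega\}.$$
The Lie derivative $\hat L$ along $\hat f$ satisfies $\hat L\omega=0$ and
$$\hat L^k\hat q=\omega^{\ell+k(D-1)}\,(L^kq)(\xi/\omega). \tag{9}$$

Apply Lemma 4 to $\hat f$ and $\hat Q$ at each point of $[-1,1]^{d+1}$, and take a finite subcover. At each point, use the solver of the first box that contains it. This gives a semialgebraic solver on the whole cube, with common constants $h$ and $C$. Choose a rational $\kappa\in(0,h]$ with $C\kappa^p\le1$.

Given $x\in\mathbb R^d$, put $\omega=1/(1+|x|)$ and run this solver from $(\omega x,\omega)$. By (4) for the polynomial $\omega$, the last coordinate stays constant. Write the output as $(\xi(\sigma),\omega)$ and set
$$Y(x,t)=\xi(\sigma)/\omega,\qquad\text{where }\sigma=\omega^{1-D}t=\kappa\,t/H(x).$$
Let $\gamma=Y(x,\cdot)$. By the chain rule and (9), the quantities $(q\circ\gamma)'$ and $Lq(\gamma)$ are obtained from $d\hat q/d\sigma$ and $\hat L\hat q$ by multiplying by the same constant $\omega^{1-D-\ell}$. The relative error is therefore at most $C\sigma^p\le(t/H(x))^p$, which is (2). If $L^2q=0$, then $\hat L^2\hat q=0$ by (9), and (3) for $\hat q$ rescales to (3) for $q$.

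### B.3 Computing the Solver

The graph of the map just constructed is defined by a formula $\psi(x,t,y,\mathbf c)$ with a tuple $\mathbf c$ of real parameters. Consider the statement that $\psi(\cdot,\cdot,\cdot,\mathbf c)$ defines a map with the properties in Theorem 1, for the given rational $\kappa$. This is a parameter-free first-order condition on $\mathbf c$. It has a real solution, so it has a real algebraic one. Real algebraic numbers are definable, so some parameter-free formula defines a suitable $Y$.

Enumerate all pairs consisting of a parameter-free formula and a positive rational $\kappa$. For each pair, decide whether it has the properties in Theorem 1. By the previous paragraph, the enumeration reaches a pair that does. ∎

## Appendix C: Proofs of the Typing Lemmas

**Proof of Lemma 2.** Let $I$ be the union, over all starts $(i,v)$, of the sets
$$I_{i,v}=\phi_i\cap\bigcap_{j\in\mathrm{Act}(v)}\mathrm{Neg}(u_j).$$
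Only finitely many of these sets are distinct, and each is an $A$-set. By (a) and the definition of $\mathrm{Act}$, we have $v\in I_{i,v}$. In particular $x_0\in I$. Since $\mathrm{Neg}(u_j)\subseteq\{u_j\le0\}$, condition (c) gives $I\subseteq\phi$.

Consider the ideal segment from some $x\in I_{i,v}$, and let $j\in\mathrm{Act}(v)$. The analytic function $u_j(\Phi(x,\cdot))$ is negative just after $0$, so its zeros are isolated. It has no zero-crossing before $T$, so it is nonpositive on the whole segment. It is therefore negative just after each $t<T$, which means that $\Phi(x,t)\in\mathrm{Neg}(u_j)$.

Thus the segment stays in $\mathrm{Dom}(v)$. By (b) it stays in $\phi_i$, and by (c) it stays in $\phi$. Before $T$ it lies in $I_{i,v}$. If guard $k$ fires at $T$, the final state lies in $\phi\cap\{u_k=0\}$. Its image $v'$ under $r_k$ gives a start $(k,v')$, so $v'\in I_{k,v'}\subseteq I$. ∎

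**Proof of Lemma 3.** We make two observations.

*Forward.* Suppose $t<T$ and $\gamma(t)\in I$. The ideal segment from $\gamma(t)$ has positive length, so $\Phi(\gamma(t),s)\in I$ for small $s>0$. By Lemma 1(1), $\gamma(t+s)\in I$ for small $s>0$.

*Backward.* Suppose $0<t\le T$ and $\gamma([0,t))\subseteq I$, and put $x=\gamma(t)$. By Lemma 1(1), $\Phi(x,-s)\in I$ for all small $s>0$. By Lemma 1(3), also $\Phi(x,-s)\notin Z$ for all small $s>0$. For such an $s$, the ideal segment from $\Phi(x,-s)$ reaches $x$ at time $s$, and it ends there exactly when $x\in Z$. If $x\notin Z$, Definition 2 gives $x\in I$. Otherwise it gives $x\in S$ and $r_j(x)\in I$, for the least $j$ with $x\in Z(u_j)$.

Suppose that $\gamma$ leaves $I$ before $T$, and let $t_1$ be the infimum of the times at which it is outside $I$. Then $\gamma(t_1)\in I$, by hypothesis if $t_1=0$ and by the backward observation otherwise. The forward observation contradicts the choice of $t_1$. This proves (1). The backward observation at $t=T$ proves (2) and (3). ∎

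## Appendix D: Proof of Proposition 1

(1) Every start has $v=(0,1)$. There $q_n=0$ and the guard $-s$ is active, so $\mathrm{Dom}(v)=\{s\ge0\}$. On this domain $Lq_n=y^2s^n/n!\ge0$. The differential invariant rule therefore derives $q_n\ge0$, with $\phi=\phi_0=\phi_1=\{q_n\ge0\}$.

A state that satisfies all these properties has $y^2E_n(s)\ge1$ for even $n$ and $y^2E_n(s)\le1$ for odd $n$. Letting $n\to\infty$ gives $y^2=e^s$. A nonconstant continuous curve from $(0,1)$ in this set covers an arc of the graph of $e^{s/2}$. No such arc is semialgebraic.

(2) The curve $v^2=1-x^4$ has genus one. By Lüroth's theorem, it admits no nonconstant rational parametrization.

(3) In the variables $(s,y,a,b)$, take
$$\dot s=1,\quad\dot y=y,\quad\dot a=b,\quad\dot b=0,\qquad Q=\{s,\ y,\ a,\ b,\ bs-a,\ (b-a)y\},$$
and let $x_*=(0,1,0,0)$. We have $L(bs-a)=0$ and $L((b-a)y)=-ay$. At a state with $a=0$ and $b\ne0$, inequality (2) forces the velocity $V$ of the solver to satisfy
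$$V_b=0,\qquad V_a=bV_s,\qquad bV_y=yV_a .$$
Hence $V_y=yV_s$ at such states.

Suppose that $Y$ is $C^1$ near $(x_*,0)$. Since $Y(\cdot,0)$ is the identity, $Y(\cdot,t)$ is a local homeomorphism at $x_*$ for each small $t$. By (2), the point $Y(x_*,t)$ has $a=b=0$. So there are states $x_k\to x_*$ such that $Y(x_k,t)$ has $a=0$ and $b\ne0$. By continuity of $\partial_tY$, the identity $V_y=yV_s$ holds along $Y(x_*,\cdot)$ for small $t$. Then $y=e^s$ along this curve, while $s$ is strictly increasing by (2). This contradicts the fact that $Y$ is semialgebraic. ∎
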